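\documentclass{ifacconf}

\usepackage{amsmath,amsfonts,amssymb}
\usepackage{natbib}

\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\mean}{mean}
\DeclareMathOperator{\tr}{tr}
\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\lmax}{\bar{\lambda}}
\newcommand{\lmin}{\underline{\lambda}}
\newcommand{\eps}{\varepsilon}
\newcommand{\D}{\mathcal{D}}

\begin{document}
\begin{frontmatter}

\title{A Short Convergence Proof for Self-Identifying Internal Model-Based Online Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In this paper we give a short, self-contained proof that SIMBO, the algorithm of van Weerelt, Zhang, Zhang and Bastianello, tracks the minimizer of an online quadratic problem.
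The proof does not show that the internal model is identified. The least squares estimates converge by monotonicity, possibly to a wrong model, and B\'ezout's identity then forces the gradient to vanish. For bounded signals, no persistency of excitation is needed.
The original statement is false without conditions on the controller design and on the trigger. We make these conditions explicit and show by scalar examples that they cannot be omitted. A separate argument treats ramps.
\end{abstract}

\begin{keyword}
online optimization, internal model principle, recursive least squares, adaptive control
\end{keyword}

\end{frontmatter}

\section{Introduction}

When the data of an optimization problem arrive as a stream, its solution moves and an algorithm has to follow it. The task in \textit{online optimization} is to track
\begin{equation}\label{eq:objective}
    x_k^* = \argmin_{x \in \R^n} f_k(x), \qquad k \in \N .
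\end{equation}
\textit{Unstructured} methods, such as online gradient descent (OGD), use no model of the motion and generally leave a residual error \citep{simonetto}. The \textit{structured} method of \citet{bcz} removes this error for quadratic costs, provided that an internal model of the motion is known.

\citet{simbo} proposed to learn this model by recursive least squares (RLS). Their main result, Proposition~1 of that paper, states that the resulting algorithm, SIMBO, tracks $x_k^*$ exactly when the driving signal is persistently exciting. Theirs is the only argument for this result that we know of. It combines a tracking bound for OGD, exponential convergence of RLS under excitation (see \citealp{johnstone}), and two propositions of \citet{bcz}. It also needs the closed-loop iterates to be exciting. This is inferred from the accuracy of the estimate, which in turn is inferred from excitation.

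We avoid this loop by borrowing from classical adaptive control. Tracking without parameter convergence goes back to \citet{grc}, and \citet{feng} obtained it for an adaptive internal model. That least squares estimates have a limit without excitation is well known \citep{goodwinsin,bittanti}, and so is the strategy of analyzing the limiting controller \citep{kumar}. Related regulators identify an internal model between well-separated updates \citep{bin,liu,liweiss}, whereas SIMBO may update at every step. No result of these works is used in our proofs.

The contributions are as follows:
\begin{itemize}
    \item We prove exact tracking for bounded signals with no excitation hypothesis (Proposition~\ref{pr:main}). The tools are the matrix inversion lemma, a geometric series and B\'ezout's identity.
    \item We show that the statement of \citet{simbo} is false as printed, so it cannot be proved verbatim (section~\ref{sec:examples}). We prove it under the design and trigger conditions of section~\ref{subsec:overview}.
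    \item We extend the result to ramps, under excitation and quantitative forms of the same conditions (Proposition~\ref{pr:ramp}).
\end{itemize}

\section{Problem Formulation}\label{sec:problem}

We consider~\eqref{eq:objective} with
\begin{equation}
    f_k(x) = \tfrac12 x^\top A x + x^\top b_k ,
\end{equation}
where $A$ is symmetric with eigenvalues in $[\lmin,\lmax]$, $\lmin>0$. The gradient at the iterate $x_k$ is
$$
    g_k := A x_k + b_k = A(x_k - x_k^*),
$$
so exact tracking means $g_k \to 0$.

A polynomial $H(z)=\sum_i \eta_i z^i$ acts on a sequence $u$ by $(Hu)_k = \sum_i \eta_i u_{k+i}$. A matrix or a nonzero polynomial is \textit{stable} if its eigenvalues or roots lie in $|z|<1$. For $\delta \in \R^m$ we put $B_\delta(z) = z^m + \sum_{i=0}^{m-1} \delta_i z^i$.

\begin{assumption}[Model of $b_k$]\label{as:signal}
The sequence $b$ is bounded, and there is an unknown $d \in \R^m$ such that $B := B_d$ satisfies $(Bb)_k = 0$ for all $k \geq 1$.
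\end{assumption}

The recurrence says that $b$ has a proper rational $\mathcal{Z}$-transform with denominator $B$, as in \citet{simbo}. In place of boundedness, that paper asks the roots of $B$ to have non-positive real parts, with the declared purpose of excluding unbounded increments of $x_k^*$. In discrete time the condition does not achieve this, since it admits $b_k=(-2)^k$.

Every signal that meets the printed condition and does have bounded increments satisfies Assumption~\ref{as:signal}. Indeed, $B(1) \neq 0$, and by the recurrence $B(1) b_k$ is a fixed linear combination of $m$ consecutive increments. Assumption~\ref{as:signal} also admits constants and sinusoids of any frequency.

We call $b$ \textit{persistently exciting} (PE) of order $m$ if no nonzero polynomial of degree less than $m$ annihilates $\{b_k\}_{k\geq1}$. This is the usual Hankel rank condition. Proposition~\ref{pr:main} does not require it.

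\section{The SIMBO Algorithm}\label{sec:algorithm}

We now recall the algorithm of \citet{simbo}. As in their convergence analysis, the practical heuristics are switched off.

Let $F(\delta)$ be the $m\times m$ companion matrix with ones on the superdiagonal and last row $-\delta^\top$, and let $G = [0,\dots,0,1]^\top$. To a model $\delta$, the controller design assigns a gain $K(\delta) = [c_0,\dots,c_{m-1}]$, with numerator $C_\delta(z) = \sum_i c_i z^i$. The characteristic polynomial of $F(\delta)+\lambda G K(\delta)$ is $B_\delta - \lambda C_\delta$.

In \textit{phase 1}, that is for $k<k_1$, SIMBO runs OGD:
\begin{equation}\label{eq:ogd}
    x_{k+1} = x_k - h g_k, \qquad 0<h<2/\lmax .
\end{equation}
In \textit{phase 2}, that is for $k \geq k_1$, it runs
\begin{equation}\label{eq:cb}
\begin{split}
    w_{k+1} &= (F(\bar d_k) \otimes I) w_k + (G \otimes I) g_k, \\
    x_{k+1} &= (K(\bar d_k) \otimes I) w_{k+1},
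\end{split}
\end{equation}
where $\bar d_k$ is the model in use. The initial values $x_0$ and $w_{k_1}$ are arbitrary. Section~\ref{subsec:overview} defines $k_1$ and $\bar d_k$.

\subsection{System identification routine}

For $k \geq m$, the regressor and the observation are
\begin{equation}\label{eq:data}
    \phi_k = -[x_{k-m},\dots,x_{k-1}]^\top, \qquad y_k = \phi_k^\top d ,
\end{equation}
with the rows of $\phi_k\in\R^{m\times n}$ ordered to match $d$. Given $\hat d_m$, $P_m \succ 0$ and $\alpha \in (0,1)$, RLS computes
\begin{equation}\label{eq:rls}
\begin{split}
    L_k &= P_k \phi_k (\alpha I + \phi_k^\top P_k \phi_k)^{-1}, \\
    \hat d_{k+1} &= \hat d_k + L_k (y_k - \phi_k^\top \hat d_k), \\
    P_{k+1} &= \alpha^{-1} (I - L_k \phi_k^\top) P_k .
\end{split}
\end{equation}

The noise-free observation in~\eqref{eq:data} is the one that \citet{simbo} specify and analyze. It is an idealization, since the measurable quantity $x_k$ differs from $\phi_k^\top d$ during transients. Section~\ref{subsec:measured} shows that tracking can fail with $y_k=x_k$. Remark~\ref{rm:oracle} obtains noise-free observations from the gradient oracle.

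\subsection{Algorithm overview}\label{subsec:overview}

Let $e_k = \norm{y_k - \phi_k^\top \hat d_k}_1$ and fix $\theta>0$. Phase~2 starts at the first time $k_1 \geq m$ with $e_{k_1} \leq \theta$. At a \textit{recomputation time}, $k_1$ being the first, we set $\bar d_k = \hat d_k$. At all other times $\bar d_k = \bar d_{k-1}$. Two rules appear in \citet{simbo}, and we cover both:
\begin{itemize}
    \item the \textit{every-step rule} of their proof recomputes at each $k\geq k_1$;
    \item the \textit{record rule} of their algorithm description recomputes when $e_k \leq e_{\bar k}$, where $\bar k$ is the preceding recomputation time.
\end{itemize}
A run \textit{stalls} if it has a last recomputation time $\bar k$, and $e_{\bar k}=0$ although $\hat d_{\bar k} \neq d$. This requires a wrong model to fit a sample exactly, and it is impossible under the every-step rule.

The original paper obtains the gain from matrix inequalities. It takes their feasibility for granted and leaves the choice of solution open. We need the following.

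\begin{assumption}[Controller design]\label{as:design}
The models in use lie in a closed set $\D\subseteq\R^m$ such that:
\begin{itemize}
    \item[(i)] $B_\delta - \lambda C_\delta$ is stable for all $\delta\in\D$, $\lambda \in [\lmin,\lmax]$;
    \item[(ii)] $K$ is continuous on $\D$;
    \item[(iii)] for $\delta\in\D$, $C_\delta$ and $B$ have no common root in $|z|\geq1$.
\end{itemize}
\end{assumption}

Item (i) is what the matrix inequalities are meant to certify. Item (ii) excludes erratic choices among their solutions. Item (iii) says that the controller does not hide a persistent mode from the identifier.

\section{Convergence Analysis}\label{sec:convergence}

We use one standard fact about stable recursions.

\begin{lemma}\label{lm:stable}
Let $\xi_{k+1} = M_k \xi_k + u_k$, where $M_k$ tends to a stable matrix. If $u_k$ is bounded, is $O(k)$, or tends to zero, then the same holds for $\xi_k$. In particular, if $H$ is a stable polynomial and $(Hu)_k \to 0$, then $u_k \to 0$.
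\end{lemma}

\paragraph*{Proof}
Choose a norm in which the limit matrix is a strict contraction. For some $\rho<1$ and all large $k$ we have $\norm{\xi_{k+1}} \leq \rho \norm{\xi_k} + \norm{u_k}$. Iterating gives the first claim. The second is the first applied to the companion matrix of $H$, and is trivial for constant $H$. \hfill$\square$

\subsection{Main result}

\begin{proposition}\label{pr:main}
Let Assumptions~\ref{as:signal} and~\ref{as:design} hold. Under either rule, every run of SIMBO that does not stall enters phase~2 and satisfies
$$
    \lim_{k\to\infty} \norm{x_k - x_k^*} = 0 .
$$
\end{proposition}

\paragraph*{Proof}
\textit{Step 1: the estimates converge.}
Put $\eps_k = d - \hat d_k$ and $S_k = \alpha^{-k} P_k^{-1}$. By~\eqref{eq:rls} and the matrix inversion lemma, $P_{k+1}^{-1} = \alpha P_k^{-1} + \phi_k\phi_k^\top$ and $\eps_{k+1} = \alpha P_{k+1}P_k^{-1}\eps_k$. That is,
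\begin{equation}\label{eq:info}
    S_{k+1} = S_k + \alpha^{-k-1}\phi_k\phi_k^\top, \qquad S_k \eps_k = s
\end{equation}
for a constant vector $s$. The positive definite matrices $S_k^{-1}$ are nonincreasing, so they converge. Hence $\eps_k = S_k^{-1}s$ has a limit $\eps_\infty = d - \hat d_\infty$. Moreover, for $m \leq j<k$,
\begin{equation}\label{eq:fit}
    \alpha^{-j-1}\norm{\phi_j^\top \eps_k}^2 \leq \eps_k^\top S_k \eps_k \leq s^\top S_m^{-1} s .
\end{equation}
In particular, $\phi_k^\top \eps_{k+1} \to 0$.

\smallskip
\textit{Step 2: the controller follows the estimates.}
We first check that $x$ is bounded. If phase~1 never ends, apply Lemma~\ref{lm:stable} to~\eqref{eq:ogd}. Otherwise, $\bar d_k$ is eventually constant or runs through a subsequence of $\hat d_k$, so it converges in $\D$. For $k>k_1$, the state $w_k$ is driven by $(G\otimes I)b_k$ through the matrix
$$
    F(\bar d_k)\otimes I + G K(\bar d_{k-1}) \otimes A .
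$$
This matrix converges by (ii), and diagonalizing $A$ shows that its limit is stable by (i). So Lemma~\ref{lm:stable} bounds $w$, and hence $x$.

As $\phi_k$ is bounded, Step~1 gives $e_k \to 0$ and $\phi_k^\top \eps_\infty \to 0$. Thus phase~2 starts. If there are infinitely many recomputations, then $\bar d_k \to \hat d_\infty$. If there is a last one, at $\bar k$, then $e_{\bar k}<e_k$ for all $k>\bar k$, so $e_{\bar k}=0$. Since the run does not stall, $\hat d_{\bar k}=d$. Then $s=0$, and again $\bar d_k \to \hat d_\infty$.

\smallskip
\textit{Step 3: the gradient vanishes.}
Write $u \equiv u'$ if $u_k - u_k' \to 0$. Fixed polynomials preserve this relation and commute with each other and with $A$. Let $\hat B = B_{\hat d_\infty}$ and $C = C_{\hat d_\infty}$. The limit $\phi_k^\top\eps_\infty\to0$ reads
\begin{equation}\label{eq:agree}
    \hat B x \equiv B x .
\end{equation}
By the companion form of~\eqref{eq:cb}, $w_k = (v_k,\dots,v_{k+m-1})$ for a bounded sequence $v$ in $\R^n$, and for $k>k_1$
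\begin{equation}\label{eq:exact}
    g_k = (B_{\bar d_k} v)_k, \qquad x_k = (C_{\bar d_{k-1}} v)_k .
\end{equation}
Put $T = \hat B I - CA$. Since $b=g-Ax$, we get
\begin{equation}\label{eq:limit}
    g \equiv \hat B v, \qquad x \equiv C v, \qquad b \equiv T v .
\end{equation}
Hence $TBv \equiv Bb \equiv 0$. In an eigenbasis of $A$, the matrix $T$ is diagonal with stable entries, so $Bv \equiv 0$ by Lemma~\ref{lm:stable}. Now~\eqref{eq:agree} and~\eqref{eq:limit} give
\begin{align*}
    Bg &\equiv \hat B B v \equiv 0, \\
    Cg &\equiv \hat B x \equiv B x \equiv C B v \equiv 0 .
\end{align*}
By B\'ezout's identity, $H=\gcd(B,C)$ equals $UB+VC$ for some polynomials $U,V$. Therefore $Hg \equiv 0$. By (iii) $H$ is stable, and Lemma~\ref{lm:stable} yields $g_k \to 0$. \hfill$\square$

\begin{remark}[Sharpness]
The proof uses (iii) only at the limit model. For PE signals with all roots of $B$ on the unit circle, this condition and the absence of a stall are also \textit{necessary} for tracking, given Assumption~\ref{as:signal}, (i) and (ii). To see this, define $\hat B$ and $C$ from $\lim \bar d_k$, so that~\eqref{eq:limit} holds in every run. If $g\equiv0$, then $\hat Bb\equiv Tg\equiv0$. So $(\hat B-B)b$ is a sum of sinusoids that tends to zero, and it vanishes for $k\geq1$. By PE, $\hat B=B$. Thus the run does not stall, and stability of $B-\lambda C$ gives (iii) at the limit.
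\end{remark}

\begin{remark}[Checking Assumption~\ref{as:design}]
By~\eqref{eq:fit} and $S_k\succeq S_m$, all estimates lie in the ellipsoid given by $\eps^\top S_m\eps\leq\eps_m^\top S_m\eps_m$, so it suffices to check (i)--(iii) there. For example, any constant gain that satisfies (i) at $\delta=d$ satisfies all three items when this ellipsoid is small.
\end{remark}

\begin{remark}[Exact observations]\label{rm:oracle}
One additional oracle call returns $b_k=\nabla f_k(0)$. Start RLS at $k=m+1$, build $\phi_k$ from $b$ instead of $x$, and take $y_k=b_k$. Then $y_k=\phi_k^\top d$ holds exactly, and~\eqref{eq:agree} becomes $\hat Bb\equiv Bb\equiv0$. Hence $Tg\equiv\hat Bb\equiv0$, and Proposition~\ref{pr:main} holds for this implementable variant even without (iii).
\end{remark}

\subsection{Extension to ramps}

Ramps have a root at $z=1$, so they fall outside the printed hypothesis of \citet{simbo}. We treat them because they occur in the experiments of that paper. The state now grows, and~\eqref{eq:limit} requires a rate of convergence.

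\begin{proposition}\label{pr:ramp}
In Assumption~\ref{as:signal}, replace boundedness by $b_k=O(k)$. Let $b$ be PE of order $m$, let all roots of $B$ lie on the unit circle, and let Assumption~\ref{as:design} hold with $K$ Lipschitz. Under the record rule, assume also that $e_k\geq\gamma^k$ for some $\gamma\in(0,1)$ and all $k\geq m$. Then $\norm{x_k-x_k^*}\to0$.
\end{proposition}

\paragraph*{Proof}
Step~1 is unchanged. It also gives $\sum_k\norm{\eps_{k+1}-\eps_k}<\infty$, because
$$
    \norm{S_k^{-1}-S_{k+1}^{-1}}\leq\tr S_k^{-1}-\tr S_{k+1}^{-1}.
$$
As in Step~2, Lemma~\ref{lm:stable} gives $x_k=O(k)$. By~\eqref{eq:fit},
$$
    e_k=O(\alpha^{k/2}+k\norm{\eps_{k+1}-\eps_k}),
$$
so $\liminf e_k=0$. Thus phase~2 starts, $\bar d_k$ converges in $\D$, and $v_k=O(k)$.

We claim that $\eps_k=O(\alpha^{k/4})$. Fix a large $k$, let $E=B-B_{\hat d_k}$ be the polynomial with coefficient vector $\eps_k$, and put $u=Eb$. We bound the mean of $\norm{u_j}$ over $k/2\leq j\leq3k/4$ from both sides. All implied constants are independent of $j$ and $k$.

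\textit{Upper bound.}
The numbers $\sigma_j=\sum_{|i-j|\leq3m}\norm{\bar d_{i+1}-\bar d_i}$, defined for large $j$, are summable. Let $C_j=C_{\bar d_j}$ and $T_j=B_{\bar d_j}I-C_jA$. By~\eqref{eq:exact} and the Lipschitz property, for $j\leq i\leq j+3m$,
$$
    x_i=(C_jv)_i+O(j\sigma_j), \quad b_i=(T_jv)_i+O(j\sigma_j).
$$
Apply $T_jE$ to the first relation and $C_jE$ to the second. For $j\leq i<j+m$ this gives
$$
    (C_ju)_i=(T_jEx)_i+O(j\sigma_j\norm{\eps_k}).
$$
Since $(Ex)_l=-\phi_{l+m}^\top\eps_k$ and $j+3m\leq k$, the first term is $O(\alpha^{j/2})$ by~\eqref{eq:fit}. By (iii), the polynomials $C_j$ and their limit are invertible modulo $B$. Their inverses $V_j$, taken of degree less than $m$, are therefore bounded. As $B$ annihilates $u$, we have $u_j=(V_jC_ju)_j$. Averaging, and using $\sum_{j\geq k/2}\sigma_j\to0$, we get
\begin{equation}\label{eq:upper}
    \mean_j\norm{u_j}\leq O(\alpha^{k/4})+o(1)\norm{\eps_k}.
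\end{equation}

\textit{Lower bound.}
Write $u_j=\sum_{\zeta,r}a_{\zeta,r}(j/k)^r\zeta^j$, where $\zeta$ runs over the roots of $B$ and $r\geq0$ is less than the multiplicity of $\zeta$. The $m$ functions $(j/k)^r\zeta^j$ are bounded by one on our range of $j$. Their Gram matrix for the mean has a positive definite limit: entries with different roots tend to zero by summation by parts, and the others are Riemann sums for a Gram matrix of monomials on $[1/2,3/4]$. So for some $c>0$,
$$
    c\norm{a}^2\leq\mean_j\norm{u_j}^2\leq\sqrt m\,\norm{a}\mean_j\norm{u_j}.
$$
By PE, the coefficients $k^{-r}a_{\zeta,r}$ of $j^r\zeta^j$ are the image of $\eps_k$ under a fixed injective linear map. Hence $\norm{\eps_k}=O(\norm{a})=O(\mean_j\norm{u_j})$. With~\eqref{eq:upper}, this proves the claim.

Finally, let $\bar k$ be the latest recomputation time up to $k$. Under the every-step rule $\bar k=k$. Under the record rule $\gamma^{\bar k}\leq e_{\bar k}\leq e_k=O(k\alpha^{k/4})$, so $\liminf\bar k/k>0$. In both cases $\bar d_k\to d$ exponentially. Since $v_k=O(k)$, the relations~\eqref{eq:limit} hold with $\hat B=B$, and as before $g\equiv Bv\equiv0$. \hfill$\square$

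\section{Counterexamples}\label{sec:examples}

In this section $n=m=1$ and $A=\lmin=\lmax=1$. Item (i) then reads $|K(\delta)-\delta|<1$, and every such gain arises from a solution of the matrix inequalities of \citet[Lemma~1]{bcz}.

In sections~\ref{subsec:stall} and~\ref{subsec:design} we take $b_k=(-1)^k$, so $d=1$ and $x_k^*=-(-1)^k$. This signal satisfies all the hypotheses printed in \citet{simbo}. We also take $h=1$ and $x_0=0$. Then $x_1=-1$, $e_1=0$ and $k_1=1$.

\subsection{A stalled run}\label{subsec:stall}

Use the record rule with $\hat d_1=-1$, $K(-1)=-1$ and $w_1=1$. While this model is in use, \eqref{eq:cb} gives $x_k=(-1)^k$ for $k\geq1$. By~\eqref{eq:info}, $e_k=|\eps_k|>0=e_1$ for all $k\geq2$, so the model is never replaced. Assumption~\ref{as:design} holds with $\D=\{-1\}$, yet $|x_k-x_k^*|=2$ for all $k\geq1$.

\subsection{Unsuitable controller designs}\label{subsec:design}

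To see the need for (iii), let $K=0$ on $\D=[-1/2,1/2]$, with $\hat d_1=0$ and $P_1=\alpha^2$. Under either rule, $x_k=0$ for $k\geq2$. The only nonzero regressor is $\phi_2=1$, so~\eqref{eq:info} gives $\hat d_2=0$ and $\hat d_k=1/2$ for $k\geq3$. Items (i) and (ii) hold and the run does not stall, but the tracking error is one for $k\geq2$.

To see the need for (ii), use the every-step rule with $\hat d_1\in[3/4,5/4]$. By~\eqref{eq:info}, the estimates stay in this interval. Let the solver return the gains $1$ and $1/2$ alternately, both of which satisfy (i) and (iii). Tracking would give $|x_k|\to1$, hence $\hat d_k\to1$ by~\eqref{eq:info}, and then $w_{k+1}+w_k\to0$ by~\eqref{eq:cb}. But $|w_k|$ would alternate between values near $1$ and near $2$, a contradiction.

\subsection{Observing the iterates}\label{subsec:measured}

Suppose that $y_k=x_k$ replaces the observation in~\eqref{eq:data}. The example of section~\ref{subsec:stall} still applies, with $x_0=-1$. But now tracking can fail even under all the hypotheses of Proposition~\ref{pr:main}.

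Take the constant signal $b_k=-9/5$, and $K=-1$ on $\D=[-6/5,-3/5]$. Let $\alpha=2/7$, $h=5/4$, $\theta=7/5$ and $x_0=1$, so that $x_1=2$. Let $\hat d_1=-3/5$, $P_1=3/14$ and $w_1=-2$. When the controller is recomputed at each step,
\begin{align*}
    x_{k+1}&=\tfrac95-(1+\hat d_k)x_k, \\
    P_{k+1}^{-1}&=\tfrac27P_k^{-1}+x_{k-1}^2, \\
    \hat d_{k+1}&=\hat d_k-P_{k+1}x_{k-1}(x_k+\hat d_kx_{k-1}).
\end{align*}
Substitution shows that $(x_{k-1},x_k,\hat d_k,P_k)$ alternates between
$$
    \left(1,2,-\tfrac35,\tfrac3{14}\right) \quad\text{and}\quad \left(2,1,-\tfrac65,\tfrac37\right).
$$
Here $e_k=7/5$ for all $k\geq1$, so $k_1=1$ and both rules do recompute at each step. The iterates never approach $x_k^*=9/5$.

\section{Conclusions and Future Work}

For bounded signals, exact tracking by SIMBO follows from the monotonicity of the RLS information matrix and from B\'ezout's identity. The excitation hypothesis can be dropped, while conditions on the design and on the trigger must be added. We have not treated ramps combined with decaying modes, or signals of faster growth. We also leave open whether the variant with $y_k=x_k$ tracks from almost every initial condition.

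\end{document}
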